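# Fluid bounds for decomposable Markov decision processes: an averaging approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite, discounted, decomposable Markov decision processes, Bertsimas and Mišić (2016) proved that their fluid bound is at least as tight as three others. These come from approximate linear optimization, an alternate Lagrangian relaxation and, for weakly coupled problems, the classical Lagrangian relaxation. We give a short proof of this theorem under the same assumptions. The proof averages the Bellman inequalities with weights taken from a fluid solution and then sums a telescoping series. It uses no duality theorem, auxiliary optimization problem or equivalence between formulations.

*Key words:* Markov decision processes; fluid optimization; approximate dynamic programming; Lagrangian relaxation.

## 1. Introduction

In many Markov decision processes (MDPs), a single action drives several small components at once. The joint state space is then usually too large for dynamic programming, and a policy is assessed against an upper bound on the optimal value. It is therefore useful to know how the available bounds are ordered.

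Bertsimas and Mišić (2016), henceforth BM, introduced a fluid formulation for finite discounted problems of this kind. Their main result, Theorem 3 of that paper, says that its value never exceeds that of the approximate linear optimization (ALO) formulation or the alternate Lagrangian relaxation (ALR). The same holds for the classical Lagrangian relaxation (CLR) when the problem is weakly coupled. Their proof compares the fluid formulation with the dual of the ALR. It reaches the other two bounds through a separate theorem, the equivalence of the ALR and the ALO.

This paper makes two contributions.

1. We prove the full comparison theorem without that equivalence, by starting from the ALO. For each period and action, a fluid solution supplies a distribution on the states of each component. The ALO constraints hold at every joint state, so they can be averaged over these distributions, and the averages telescope. The Lagrangian comparisons then follow by adding up constraints.
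2. As a supplement, we give condensed proofs of the other three theorems of BM. These retain the original ideas and play no part in the main proof.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the main theorem and compares the two proofs. Section 5 states the supplementary results, and Section 6 concludes. Proofs are collected in the companion at the end; the entire proof of the main theorem is Section EC.1.1.

## 2. Literature review

**Approximate linear optimization.** The ALO approach goes back to Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Summing Bellman inequalities along the trajectory of a policy is the standard verification argument of dynamic programming. We apply it to a fluid solution, which need not come from any policy.

**Lagrangian relaxation.** Hawkins (2003) and Adelman and Mersereau (2008) studied Lagrangian bounds for weakly coupled MDPs. The latter showed that the ALO bound is at least as tight as the Lagrangian bound. Our passage from the ALO to the two relaxations is their observation, which we prove in the form needed.

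**Equivalent formulations.** BM is the closest work, and all the results stated below are due to them. Brown and Zhang (2023) later bounded the gap between the ALO and Lagrangian values through integrality gaps of separation problems, and gave conditions for it to vanish. Nadarajah and Cire (2025) constructed network relaxations that match the ALO bound. These results treat more general linking constraints. Our argument shows that the comparison theorem needs no such equivalence.

**Marginal distributions.** Assembling consistent marginals into a joint distribution is a classical device (Vorob'ev 1962). The relation between marginal and joint state-action frequencies also underlies the factored dual of Guestrin (2003) and the reductions of Vossen and Zhang (2015). Our averaging step is an elementary instance. The contribution here is the direct route that it gives to the theorem of BM.

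## 3. Methodology

### 3.1. Problem definition

There are $M$ components with finite state spaces $\mathcal S^1,\dots,\mathcal S^M$, and the joint state space is $\mathcal S=\mathcal S^1\times\cdots\times\mathcal S^M$. In each period an action is chosen from a finite set $\mathcal A$. Under action $a$, component $m$ in state $k$ earns $g^m_{ka}\in\mathbb R$ and moves to state $j$ with probability $p^m_{kja}$, independently of the other components. Rewards are added across components and discounted by $\beta\in(0,1)$.

Fix an initial state $\mathbf s=(s^1,\dots,s^M)$, and let $J^*(\mathbf s)$ be the optimal expected discounted reward. Put $\alpha^m_j=\mathbb I\{s^m=j\}$. Unless a range is shown, sums and constraints run over all components $m$, states $j,k\in\mathcal S^m$ and actions $a\in\mathcal A$.

### 3.2. Fluid formulation

For an integer $T\ge1$, the fluid bound $Z^*_T(\mathbf s)$ is the optimal value of

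$$
\begin{aligned}
\underset{\mathbf x,\mathbf A}{\text{maximize}}\quad
&\sum_{t=1}^{T+1}\beta^{t-1}\sum_{m,k,a}g^m_{ka}x^m_{ka}(t) &&\text{(1a)}\\
\text{subject to}\quad
&\sum_a x^m_{ja}(1)=\alpha^m_j, &&\text{(1b)}\\
&\sum_a x^m_{ja}(t)=\sum_{k,a}p^m_{kja}x^m_{ka}(t-1),\quad 2\le t\le T, &&\text{(1c)}\\
&\sum_a x^m_{ja}(T+1)=\sum_{k,a}p^m_{kja}\big(x^m_{ka}(T)+\beta x^m_{ka}(T+1)\big), &&\text{(1d)}\\
&\sum_k x^m_{ka}(t)=A_a(t),\quad 1\le t\le T+1, &&\text{(1e)}\\
&\mathbf x\ge0,\quad \mathbf A\ge0. &&\text{(1f)}
\end{aligned}
$$

For $t\le T$, the variable $x^m_{ka}(t)$ models the probability that component $m$ is in state $k$ and action $a$ is taken. The index $T+1$ collects all later periods, with discounting.

The problem is feasible. Take one fixed action forever, use the resulting probabilities for $t\le T$, and use their discounted sum from period $T+1$ onward for the last index.

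## 4. Comparisons to other approaches

Each competing formulation assigns a value $V^m_k\in\mathbb R$ to state $k$ of component $m$. Given such a vector $\mathbf V$, define its residuals by

$$
r^m_{ka}=V^m_k-g^m_{ka}-\beta\sum_j p^m_{kja}V^m_j. \tag{2}
$$

### 4.1. Approximate linear optimization

The ALO imposes the Bellman inequality on the sum of the component values:

$$
Z^*_{ALO}(\mathbf s)=\min_{\mathbf V}\Big\{\sum_m V^m_{s^m}\ :\ \sum_m r^m_{k^ma}\ge0\ \text{ for all }(k^1,\dots,k^M)\in\mathcal S,\ a\in\mathcal A\Big\}. \tag{3}
$$

### 4.2. Alternate Lagrangian relaxation

The ALR lets each component choose its own action and prices disagreement between consecutive components. With real multipliers $\lambda^m_a$ for $1\le m<M$, and with $\lambda^0_a=\lambda^M_a=0$, it is

$$
Z^*_{ALR}(\mathbf s)=\min_{\mathbf V,\boldsymbol\lambda}\Big\{\sum_m V^m_{s^m}\ :\ r^m_{ka}\ge\lambda^{m-1}_a-\lambda^m_a\ \text{ for all }m,k,a\Big\}. \tag{4}
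$$

### 4.3. Classical Lagrangian relaxation

The CLR is defined when the MDP has the following structure.

**Assumption 1 (Weak coupling).** There are finite sets $\mathcal A^m$, maps $\mathbf D^m:\mathcal A^m\to\mathbb R^q$ and a vector $\mathbf b\in\mathbb R^q$ such that

$$
\mathcal A=\Big\{(a^1,\dots,a^M)\in\mathcal A^1\times\cdots\times\mathcal A^M:\ \sum_m\mathbf D^m(a^m)\le\mathbf b\Big\}.
$$

Moreover, $g^m_{ka}=\bar g^m_{ka^m}$ and $p^m_{kja}=\bar p^m_{kja^m}$, where $\bar g^m$ and $\bar p^m$ are rewards and transition probabilities indexed by $\mathcal A^m$.

The bound $Z^*_{CLR}(\mathbf s)$ is then the optimal value of

$$
\begin{aligned}
\underset{\mathbf V,\ \boldsymbol\mu\ge0}{\text{minimize}}\quad
&\frac{\boldsymbol\mu^\top\mathbf b}{1-\beta}+\sum_m V^m_{s^m}\\
\text{subject to}\quad
&V^m_k\ge\bar g^m_{kc}-\boldsymbol\mu^\top\mathbf D^m(c)+\beta\sum_j\bar p^m_{kjc}V^m_j\quad\text{for all }m,\ k,\ c\in\mathcal A^m.
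\end{aligned} \tag{5}
$$

Problems (3)–(5) are feasible: take zero multipliers and set all entries of $\mathbf V$ to one large constant.

### 4.4. Comparison of bounds

The main theorem is Theorem 3 of BM, with its first two parts interchanged to match the order of our proof.

**Theorem 1.** *For the MDP of Section 3.1, every $\mathbf s\in\mathcal S$ and every $T\ge1$:*

*(a)* $Z^*_T(\mathbf s)\le Z^*_{ALO}(\mathbf s)$;

*(b)* $Z^*_T(\mathbf s)\le Z^*_{ALR}(\mathbf s)$;

*(c) under Assumption 1,* $Z^*_T(\mathbf s)\le Z^*_{CLR}(\mathbf s)$.

The proof is in Section EC.1.1. The original proof, in Sections EC.1.6 and EC.1.7 of BM, has four stages:

1. Aggregate a fluid solution over time and check that it is feasible for the dual of the ALR.
2. Reformulate that dual with additional variables and dualize it again.
3. Build a solution of the resulting problem from an ALO solution, with multipliers given by componentwise minima, and check its feasibility.
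4. Invoke Adelman and Mersereau (2008) to complete the equivalence and to treat the CLR.

In our proof, a scalar telescoping sum does the work of the first stage. One expectation replaces the second and third, so the three auxiliary linear programs disappear and no multipliers are constructed. The fourth stage is proved in a few lines instead of being cited.

## 5. Supplementary results

### 5.1. Disaggregating the ALO and the ALR

Let $T\ge0$ and $t^+=\min\{t+1,T+1\}$. Allow the values and multipliers to depend on $t\in\{1,\dots,T+1\}$, and set

$$
r^m_{ka}(t)=V^m_k(t)-g^m_{ka}-\beta\sum_jp^m_{kja}V^m_j(t^+).
$$

The problems ALO($T$) and ALR($T$) minimize $\sum_mV^m_{s^m}(1)$ subject to the constraints of (3) and (4), respectively, at every $t$. For $T=0$ they are (3) and (4). The next statement therefore contains Theorems 2 and 4 of BM.

**Theorem 2.** *Consider the MDP of Section 3.1 and any $\mathbf s\in\mathcal S$.*

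*(a) For $T\ge0$, a vector $\mathbf V$ is feasible for ALO($T$) if and only if $(\mathbf V,\boldsymbol\lambda)$ is feasible for ALR($T$) for some $\boldsymbol\lambda$. Hence the two problems have the same value and the same optimal vectors $\mathbf V$.*

*(b) For $T\ge1$, this common value is $Z^*_T(\mathbf s)$.*

### 5.2. The infinite fluid formulation

The infinite fluid formulation drops (1d), imposes (1c) for all $t\ge2$ and (1e) for all $t\ge1$, and extends the sum (1a) to infinity. Let $Z^*(\mathbf s)$ be the supremum of its objective. A solution is *achievable* if some policy, possibly randomized and nonstationary, generates from $\mathbf s$ states and actions satisfying

$$
x^m_{ka}(t)=\mathbb P\big(s^m(t)=k,\ a(t)=a\big),\qquad A_a(t)=\mathbb P\big(a(t)=a\big)\qquad(t\ge1). \tag{6}
$$

Part (a) below confirms that the fluid values are upper bounds. Part (b) gives Theorem 1 of BM.

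**Proposition 1.** *Consider the MDP of Section 3.1.*

*(a) For all $\mathbf s\in\mathcal S$ and $T\ge1$, we have $J^*(\mathbf s)\le Z^*(\mathbf s)\le Z^*_T(\mathbf s)$.*

*(b) Suppose that for each $\mathbf s$ the infinite formulation has an achievable optimal solution, with action variables $A_a(t,\mathbf s)$. Then any stationary policy that chooses in each state $\mathbf s$ an action with $A_a(1,\mathbf s)>0$ is optimal. In particular, one may choose an action maximizing $A_a(1,\mathbf s)$.*

## 6. Conclusion

The comparison theorem rests on two features of the fluid formulation. All components give each action the same mass, which allows the joint Bellman inequalities to be averaged. Each component conserves flow, which makes the averages telescope. The equivalence of the ALO and the ALR is a separate fact that the comparison does not require.

---

# Companion

## EC.1. Proofs

### EC.1.1. Proof of Theorem 1

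#### EC.1.1.1. Proof of Part (a)

Let $(\mathbf x,\mathbf A)$ be feasible for (1) and let $\mathbf V$ be feasible for (3). We show that the first objective value is at most the second.

*Averaging.* We claim that for every $t$ and $a$,

$$
\sum_{m,k}x^m_{ka}(t)\,r^m_{ka}\ge0. \tag{EC.1}
$$

If $A_a(t)=0$, every term vanishes by (1e) and (1f). Otherwise, the same constraints make $k\mapsto x^m_{ka}(t)/A_a(t)$ a probability distribution on $\mathcal S^m$ for each $m$. Draw $K^1,\dots,K^M$ independently from these distributions. The sum in (EC.1) equals $A_a(t)\,\mathbb E\big[\sum_m r^m_{K^ma}\big]$, which is nonnegative because the constraint in (3) holds at every joint state.

*Telescoping.* Put $w_0=\sum_mV^m_{s^m}$ and, for $1\le t\le T+1$,

$$
R_t=\sum_{m,k,a}x^m_{ka}(t)\,g^m_{ka},\qquad
w_t=\sum_{m,k,a}x^m_{ka}(t)\sum_jp^m_{kja}V^m_j.
$$

Then

$$
R_t+\beta w_t\ \le\ \sum_{m,j}V^m_j\sum_a x^m_{ja}(t)\ =\
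\begin{cases}
w_{t-1}, & t\le T,\\
w_T+\beta w_{T+1}, & t=T+1,
\end{cases}
$$

where the inequality is (EC.1) summed over $a$ and expanded using (2), and the equality substitutes (1b)–(1d). Thus $R_t\le w_{t-1}-\beta w_t$ for $t\le T$, and $R_{T+1}\le w_T$. Consequently,

$$
\sum_{t=1}^{T+1}\beta^{t-1}R_t\ \le\ \sum_{t=1}^{T}\big(\beta^{t-1}w_{t-1}-\beta^tw_t\big)+\beta^Tw_T\ =\ w_0.
$$

The left side is the fluid objective and the right side is the ALO objective. $\square$

#### EC.1.1.2. Proof of Part (b)

Let $(\mathbf V,\boldsymbol\lambda)$ be feasible for (4). At any joint state and action, adding the $M$ component constraints gives $\sum_mr^m_{k^ma}\ge\lambda^0_a-\lambda^M_a=0$. So $\mathbf V$ is feasible for (3) with the same objective value, and part (a) applies. $\square$

#### EC.1.1.3. Proof of Part (c)

Let $(\mathbf V,\boldsymbol\mu)$ be feasible for (5). At any joint state and any $a\in\mathcal A$, adding the component constraints with $c=a^m$ gives

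$$
\sum_mr^m_{k^ma}\ \ge\ -\boldsymbol\mu^\top\sum_m\mathbf D^m(a^m)\ \ge\ -\boldsymbol\mu^\top\mathbf b.
$$

Add $\boldsymbol\mu^\top\mathbf b/(1-\beta)$ to every $V^1_k$. By (2), this adds $\boldsymbol\mu^\top\mathbf b$ to every $r^1_{ka}$, so the new vector is feasible for (3). Its objective value there equals that of $(\mathbf V,\boldsymbol\mu)$ in (5), and part (a) applies. $\square$

### EC.1.2. Proof of Theorem 2

#### EC.1.2.1. Proof of Part (a)

We treat each $t$ separately and omit it from the notation. Adding the ALR constraints gives the ALO constraints, as in Section EC.1.1.2.

For the converse we use the componentwise minima of BM, whose partial sums give the multipliers directly. Given an ALO-feasible $\mathbf V$, set

$$
\lambda^m_a=-\sum_{i=1}^m\ \min_{k\in\mathcal S^i}r^i_{ka}\qquad(1\le m<M).
$$

For $m<M$, the constraint in (4) reads $r^m_{ka}\ge\min_j r^m_{ja}$, which holds. For $m=M$, it reads $r^M_{ka}+\sum_{i<M}\min_j r^i_{ja}\ge0$. This is the ALO constraint at a joint state whose first $M-1$ coordinates attain the minima and whose last coordinate is $k$.

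The claims about optimality follow because the two objectives are the same function of $\mathbf V$. $\square$

#### EC.1.2.2. Proof of Part (b)

As in BM, we identify ALR($T$) with the dual of (1). Eliminate $\mathbf A$ by replacing (1e) with

$$
\sum_{k\in\mathcal S^m}x^m_{ka}(t)-\sum_{k\in\mathcal S^{m+1}}x^{m+1}_{ka}(t)=0\qquad(1\le m<M).
$$

Give these equations the multipliers $\beta^{t-1}\lambda^m_a(t)$. Give (1b)–(1d), with all variables moved to the left, the multipliers $\beta^{t-1}V^m_j(t)$. The dual objective is $\sum_mV^m_{s^m}(1)$. After division by $\beta^{t-1}$, the dual constraint for $x^m_{ka}(t)$ is

$$
V^m_k(t)-\beta\sum_jp^m_{kja}V^m_j(t^+)+\lambda^m_a(t)-\lambda^{m-1}_a(t)\ \ge\ g^m_{ka}.
$$

This is ALR($T$), which is feasible with zero multipliers and a large constant $\mathbf V$. Problem (1) is also feasible. By strong duality, a finite linear program and its dual have equal optimal values when both are feasible, which proves the claim. $\square$

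### EC.1.3. Proof of Proposition 1

Both parts condense the corresponding arguments of BM.

#### EC.1.3.1. Proof of Part (a)

In any feasible solution of the infinite formulation, (1b) and (1c) give $\sum_{k,a}x^m_{ka}(t)=1$ for all $m$ and $t$. All series below therefore converge absolutely.

For any policy, the probabilities (6) satisfy (1b), (1c) and (1e) by the law of total probability. Their objective value is the expected reward of the policy. Hence $J^*(\mathbf s)\le Z^*(\mathbf s)$.

Given any feasible infinite solution, keep its first $T$ periods. For the last index use $\sum_{n\ge0}\beta^n\mathbf x(T+1+n)$, and likewise for $\mathbf A$. Summing (1c) and (1e) at the times $T+1+n$ with weights $\beta^n$ gives (1d) and the last instance of (1e). The objective value is unchanged, so $Z^*(\mathbf s)\le Z^*_T(\mathbf s)$. $\square$

#### EC.1.3.2. Proof of Part (b)

Let $Q^*(\mathbf s,a)$ be the expected reward from taking action $a$ in state $\mathbf s$ and acting optimally afterward. In a finite discounted MDP, $J^*(\mathbf s)=\max_aQ^*(\mathbf s,a)$, and a stationary policy attaining this maximum in every state is optimal (Puterman 1994, Section 6.2).

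The achieving policy earns $Z^*(\mathbf s)$, and its first action is $a$ with probability $A_a(1,\mathbf s)$. With part (a), this gives

$$
J^*(\mathbf s)\ \le\ Z^*(\mathbf s)\ \le\ \sum_aA_a(1,\mathbf s)\,Q^*(\mathbf s,a)\ \le\ \max_aQ^*(\mathbf s,a)\ =\ J^*(\mathbf s).
$$

Equality holds throughout, so every action with $A_a(1,\mathbf s)>0$ attains the maximum. $\square$
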